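# A Short Proof of a Second-Order Necessary Condition for Discrete Optimal Control Problems with Convex Velocity Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**—We give a short proof of the second-order necessary condition of Mingaleeva and Shvartsman for a discrete optimal control problem with a free right endpoint and convex velocity sets. The proof substitutes one Taylor expansion into another, backward in time. It needs second-order expansions of the cost and the Hamiltonian in the state variable only at the points of the optimal process, and no regularity in the control. Two examples show that the published statement needs correction: a sign in the matrix equation must be reversed, and a minimum that is local in the control as well as in the trajectory does not suffice. We prove the corrected condition for minima that are local in the trajectory and, under an additional assumption, for the weaker kind of minimum.

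## 1. INTRODUCTION AND STATEMENT OF THE PROBLEM

When several control values maximize the Hamiltonian, the discrete maximum principle cannot distinguish between them. Mingaleeva and Shvartsman [1, Theorem 2] gave a second-order test for this situation that involves no derivatives with respect to the control. The purpose of this note is to derive their test directly from Taylor's formula.

The problem is

$$
\begin{aligned}
&\varphi(x(N+1))\to\min,\\
&x(t+1)=f(t,x(t),u(t)),\quad u(t)\in U(t),\quad t\in[0,N],\qquad x(0)=x_0,
\end{aligned}\tag{1}
$$

where $[0,N]=\{0,1,\dots,N\}$, $f:[0,N]\times\mathbb R^n\times\mathbb R^m\to\mathbb R^n$, $\varphi:\mathbb R^n\to\mathbb R$, and $U(t)\subset\mathbb R^m$. A pair of sequences $(x,u)$ obeying these constraints is an *admissible process*.

We call an admissible process $(\bar x,\bar u)$ *optimal* if $\varphi(\bar x(N+1))\le\varphi(x(N+1))$ for all admissible $(x,u)$ with $x$ sufficiently close to $\bar x$. This is the usual strong local minimum, and every global minimizer is optimal in this sense. We call the process *weakly optimal* if the inequality is required only when $u$ is also sufficiently close to $\bar u$.

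The role of convexity in the discrete maximum principle was established in the 1960s [2, 3]. Higher-order conditions for singular controls, and the use of a matrix adjoint variable in them, go back to Gabasov and Kirillova [4]; for discrete systems, see also Ashchepkov [5]. More recent papers [6, 7] treat discrete systems under weakened assumptions by means of special control variations and formulas for the increment of the cost. A continuous-time counterpart without smoothness in the control is given in [8]. We claim no priority for the optimality conditions themselves.

The proof in [1] works forward in time. It introduces the fundamental matrix of the linearized system, computes the first and second derivatives of the perturbed trajectory, and solves the second variational equation by variation of constants. It then collects the resulting sums into a matrix and checks that this matrix satisfies a recursion.

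None of these steps is needed if one expands the remaining cost, a scalar function, backward in time. The two adjoint equations are then just the rules for updating its Taylor coefficients. This device comes from differential dynamic programming, introduced as a numerical method by Mayne [9] (see also [10, 11]). There one also expands and optimizes in the control. Here the control is held fixed, so no smoothness in it is required. From [1] we retain the idea of varying the velocity at a single time. We know of no earlier proof of Theorem 2 below in this form, although we have not examined the full texts of [5–7].

Fix an admissible process $(\bar x,\bar u)$ and put $H(t,x,u,p)=p^Tf(t,x,u)$. The symbols $f_x(t)$, $H_x(t)$, and $H_{xx}(t)$ denote derivatives evaluated at $x=\bar x(t)$, $u=\bar u(t)$, $p=p(t+1)$, where the vectors $p(t)$ are defined by

$$
p(t)=H_x(t)=f_x^T(t)\,p(t+1),\quad t\in[0,N],\qquad p(N+1)=-\varphi_x(\bar x(N+1)).\tag{2}
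$$

We begin with the first-order condition.

**Theorem 1.** *Let $(\bar x,\bar u)$ be optimal, and let $\varphi$ be differentiable at $\bar x(N+1)$. Suppose that, for each $t\in[0,N]$, the map $f(t,\cdot,\bar u(t))$ is differentiable at $\bar x(t)$ and the velocity set $f(t,\bar x(t),U(t))$ is convex. Then*

$$
H(t,\bar x(t),\bar u(t),p(t+1))=\max_{u\in U(t)}H(t,\bar x(t),u,p(t+1)),\qquad t\in[0,N].\tag{3}
$$

To state the second-order condition, write $M[h]^2=h^TMh$. We say that a scalar function $g$ has a *second-order expansion* at $a$ if

$$
g(a+h)=g(a)+g_x^T(a)h+\tfrac12\, g_{xx}(a)[h]^2+o(|h|^2)\tag{4}
$$

for some symmetric matrix $g_{xx}(a)$. By Taylor's formula with the Peano remainder, this holds with the usual Hessian whenever $g$ is differentiable near $a$ and twice differentiable at $a$. Define the matrices

$$
\Psi(t)=f_x^T(t)\Psi(t+1)f_x(t)-H_{xx}(t),\quad t\in[0,N],\qquad \Psi(N+1)=\varphi_{xx}(\bar x(N+1)).\tag{5}
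$$

**Theorem 2.** *Under the assumptions of Theorem 1, suppose that $\varphi$ has a second-order expansion at $\bar x(N+1)$ and that $H(t,\cdot,\bar u(t),p(t+1))$ has one at $\bar x(t)$ for each $t\in[0,N]$. If $\theta\in[0,N]$ and $v\in U(\theta)$ satisfy*

$$
H(\theta,\bar x(\theta),v,p(\theta+1))=H(\theta,\bar x(\theta),\bar u(\theta),p(\theta+1)),\tag{6}
$$

*then*

$$
\Psi(\theta+1)\big[f(\theta,\bar x(\theta),v)-f(\theta,\bar x(\theta),\bar u(\theta))\big]^2\ge0.\tag{7}
$$

The assumptions on $f$, $\varphi$, and $U$ in [1, Theorem 2] imply those made here. We do not need closedness of $U(t)$, continuity in $u$, or differentiability in a neighborhood of the trajectory.

Theorem 2 differs from the published statement in two further respects, because that statement is false as printed. First, equation (5) of [1] has $+H_{xx}(t)$ in place of $-H_{xx}(t)$. The minus sign in the definition of $p$ is lost in formula (23) of that paper.

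**Example 1.** Let $N=1$, $n=m=1$, $x_0=0$, and $U(t)=\mathbb R$, and consider

$$
x(2)\to\min,\qquad x(1)=u(0),\qquad x(2)=x(1)^2 .
$$

The zero process is a global minimizer, the data are smooth, and the velocity sets $\mathbb R$ and $\{0\}$ are convex. We have $p(2)=-1$, $p(1)=0$, $\Psi(2)=0$, and $H_{xx}(1)=-2$. Thus (6) holds at $\theta=0$ for every $v$. With the plus sign, (7) would read $-2v^2\ge0$. With (5), it reads $2v^2\ge0$.

Second, optimality is defined in [1] in the weak sense. The proof there uses the assertion that $\bar x(\theta+1)$ minimizes the remaining cost over the velocity set [1, problem (12)]. Weak optimality does not imply this, even locally, since nearby velocities may be attainable only by distant controls.

**Example 2.** Let $N=0$, $n=m=1$, and $x_0=0$, and consider

$$
-x(1)^2\to\min,\qquad x(1)=\max\{u-1,0\},\qquad u\in\mathbb R .
$$

The cost vanishes for $u\le1$, so the zero process is weakly optimal. The velocity set is $[0,\infty)$, and all the assumptions of [1, Theorem 2] hold. Since $p(1)=0$, so does (6), for every $v$. But $\Psi(1)=-2$ with either sign in (5), and (7) fails for $v=2$. With the cost $-x(1)$, the same process violates (3).

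For weakly optimal processes, an additional assumption is therefore unavoidable. The following one suffices.

**Proposition.** *Theorems 1 and 2 remain true with "weakly optimal" in place of "optimal" if, for each $\theta\in[0,N]$ and $v\in U(\theta)$, points $v_\varepsilon\in U(\theta)$ satisfying*

$$
f(\theta,\bar x(\theta),v_\varepsilon)=(1-\varepsilon)\,\bar x(\theta+1)+\varepsilon f(\theta,\bar x(\theta),v),\qquad 0<\varepsilon\le1,\tag{8}
$$

*can be chosen so that $v_\varepsilon\to\bar u(\theta)$ as $\varepsilon\to0$.*

Convexity of the velocity set already provides solutions of (8), so only their convergence is an extra requirement. The choice $v_\varepsilon=(1-\varepsilon)\bar u(\theta)+\varepsilon v$ works when $U(\theta)$ is convex and $f$ is affine in $u$. It also works in the nonsmooth example of [1], where $f=|u|$, $U=\mathbb R$, and $\bar u=0$.

## 2. PROOF OF THE MAIN RESULTS

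Let $V_t(h)$ be the change in the cost when the state $\bar x(t)$ is replaced by $\bar x(t)+h$ and the control $\bar u$ is used from time $t$ on. Thus $V_{N+1}(h)=\varphi(\bar x(N+1)+h)-\varphi(\bar x(N+1))$ and, for $t\in[0,N]$,

$$
V_t(h)=V_{t+1}(k),\qquad k:=f(t,\bar x(t)+h,\bar u(t))-\bar x(t+1)=f_x(t)h+o(|h|).\tag{9}
$$

Fix $\theta\in[0,N]$ and $v\in U(\theta)$, and put $\sigma=f(\theta,\bar x(\theta),v)-\bar x(\theta+1)$. By convexity, there exists $v_\varepsilon\in U(\theta)$ satisfying (8). Replacing $\bar u(\theta)$ by $v_\varepsilon$ shifts the state at time $\theta+1$ by $\varepsilon\sigma$. By (9), the whole new trajectory tends to $\bar x$ as $\varepsilon\to0$. Optimality therefore gives

$$
V_{\theta+1}(\varepsilon\sigma)\ge0\qquad\text{for all sufficiently small }\varepsilon>0.\tag{10}
$$

**Proof of Theorem 1.** By (9), (2), and the chain rule, the gradient of $V_t$ at zero is $-p(t)$ for $t=N+1,N,\dots,0$. Hence (10) implies $p^T(\theta+1)\sigma\le0$. Since $\theta$ and $v$ are arbitrary, this is (3). ∎

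**Proof of Theorem 2.** We show by backward induction that

$$
V_t(h)=-p^T(t)h+\tfrac12\Psi(t)[h]^2+o(|h|^2).\tag{11}
$$

For $t=N+1$, this is the expansion of $\varphi$. Suppose that it holds for $t+1$, and let $k$ be as in (9). The number $p^T(t+1)k$ is exactly the increment of $H(t,\cdot,\bar u(t),p(t+1))$ from $\bar x(t)$ to $\bar x(t)+h$, so it can be expanded by (4). In the quadratic term and the remainder, it is enough to use $k=f_x(t)h+o(|h|)$. We obtain

$$
\begin{aligned}
V_t(h)&=-p^T(t+1)k+\tfrac12\Psi(t+1)[k]^2+o(|k|^2)\\
&=-H_x^T(t)h-\tfrac12H_{xx}(t)[h]^2+\tfrac12\Psi(t+1)[f_x(t)h]^2+o(|h|^2),
\end{aligned}
$$

which is (11) by the definitions (2) and (5).

Condition (6) says that $p^T(\theta+1)\sigma=0$. Hence (10) and (11) give

$$
0\le V_{\theta+1}(\varepsilon\sigma)=\tfrac12\varepsilon^2\,\Psi(\theta+1)[\sigma]^2+o(\varepsilon^2).
$$

Dividing by $\varepsilon^2$ and letting $\varepsilon\to0$, we obtain (7). ∎

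**Proof of the Proposition.** Optimality was used only to obtain (10). If $v_\varepsilon\to\bar u(\theta)$, then the varied controls converge to $\bar u$ while the varied trajectories converge to $\bar x$, so weak optimality gives (10) as well. ∎

Inequality (10) also follows at once from the minimality assertion [1, problem (12)] on which the original proof rests. The argument above thus applies whenever that assertion holds, whichever definition of optimality is adopted.
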